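\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cls}{\operatorname{cl}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wto}{\xrightarrow{w^*}}

\begin{document}

\title[Directional Optimality Conditions without the Strict Lipschitz Property]
{Directional Optimality Conditions without the Strict Lipschitz Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

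\begin{abstract}
Mao and Ye proved a directional multiplier rule in Asplund spaces for constraint mappings that are weak$^*$ strictly Lipschitzian and differentiable in the given direction. We treat arbitrary Lipschitz mappings by means of two moduli of noncompactness $\mu\le\chi$. For any closed constraint set, both assumptions can be replaced by the strictly weaker condition $\chi=0$, up to weak$^*$ closures that are superfluous in reflexive or separable spaces and in the setting of Mao and Ye. For a reflexive range, the rule persists when $\chi>0$, with an error proportional to $\chi$. For convex constraint sets and any separable Banach range, we show that $\mu=0$ is necessary and sufficient for the weak$^*$ closed form of the rule. If this range is a Hilbert space, then $\mu$ is exactly the worst-case error for each individual mapping.
\end{abstract}

\maketitle

\section{Introduction}

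We study multiplier rules for the problem
\begin{equation}\label{eq:model}
  \min_{x\in X}\ f(x)\qquad\text{s.t.}\qquad P(x)\in\Lambda .
\end{equation}
Throughout, $X$ is an Asplund space, $Y$ is a Banach space, $\Lambda\subset Y$ is closed, and $f:X\to\R$ and $P:X\to Y$ are Lipschitz near a feasible point $\bar x$, with constants $\ell_f,\ell_P>0$. We put $\bar y:=P(\bar x)$, $G(x):=P(x)-\Lambda$ and $L_{z^*}:=f+\ip{z^*}{P}$.

Let $Y$ be Asplund, let $\bar x$ be a local minimizer, and let $G$ be metrically subregular in a critical direction $u$. Gfrerer \cite[Theorem~7]{G13} obtained a necessary condition involving the directional coderivative of $G$. Mao and Ye \cite[Theorem~3.8]{MY} turned it into the multiplier rule
\begin{equation}\label{eq:MY}
  0\in\partial f(\bar x;u)+\partial\ip{z^*}{P}(\bar x;u)
  \quad\text{for some } z^*\in N(\bar y;\Lambda;v).
\end{equation}
They assume that the directional derivative $v=P'(\bar x;u)$ exists and that $P$ is weak$^*$ strictly Lipschitzian at $\bar x$. The second assumption is a compactness requirement on difference quotients whose base points move freely near $\bar x$. Requirements of this kind go back to Thibault \cite{T} and Ioffe \cite{I}, and they underlie the standard scalarized calculus for infinite-dimensional ranges \cite{JT,M,MY2}.

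This assumption excludes mappings as simple as $x\mapsto|x|$ on $L^2(0,1)$. For such mappings the scalarization formula used in \cite{MY} is false, and the coderivative condition may carry no information (Example~\ref{ex:abs}; compare \cite{MW}). The assumption cannot simply be deleted either, even if $P$ is directionally differentiable at $\bar x$ in every direction (Example~\ref{ex:spiral}). Multiplier rules for particular structures are available, for instance under differentiability at the solution \cite{Y} or for a class of complementarity problems in Lebesgue spaces \cite{HW}. We are not aware of a result that quantifies the failure of \eqref{eq:MY} for a general Lipschitz mapping.

To do so, we introduce two numbers $\mu_P(\bar x;u)\le\chi_P(\bar x;u)$ that depend on neither $f$ nor $\Lambda$. Our contributions are the following.
\begin{itemize}
\item For arbitrary closed $\Lambda$, we replace both assumptions on $P$ by the strictly weaker condition $\chi_P(\bar x;u)=0$. For reflexive $Y$ we also give an error estimate that needs no compactness at all (Theorem~\ref{thm:main}). This theorem contains the multiplier rule of \cite[Theorem~3.8]{MY}.
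\item For convex $\Lambda$ and separable $Y$, not necessarily Asplund, we bound the error in the weak$^*$ closed form of the rule by a multiple of $\mu_P(\bar x;u)$ (Theorem~\ref{thm:upper}). We prove a matching lower bound for \emph{every} $P$ for which $P'(\bar x;u)$ exists (Theorem~\ref{thm:lower}). This gives a necessary and sufficient condition, and an exact formula when $Y$ is a Hilbert space (Corollary~\ref{cor:iff}).
\item We extend the rule for joint constraints in \cite[Theorem~5.1]{MY} (Corollary~\ref{cor:joint}) and give examples that delimit the results.
\end{itemize}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} treats closed constraint sets, and Section~\ref{sec:convex} contains the characterization for convex ones. Joint constraints and examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
The closed unit ball of $Z$ is $\B_Z$, and $\cls$ denotes weak$^*$ closure. The distance and indicator functions of a set $A$ are $d_A=\dist(\cdot,A)$ and $\delta_A$. For $M\subset Y^*$ we write $\sigma_M(y):=\sup_{m\in M}\ip{m}{y}$. The family of finite-dimensional subspaces of $Z$ is $\mathcal F(Z)$. WCG means weakly compactly generated; reflexive spaces and separable spaces are WCG. Finally,
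\[
  \nu:=1\ \text{ if $Y$ is a Hilbert space},\qquad \nu:=2\ \text{ otherwise}.
\]

\section{Preliminaries}\label{sec:prelim}

This section fixes the directional constructions and reduces \eqref{eq:model} to an inequality between rescaled functions.

\subsection{Directional Normal Cones and Subdifferentials}
We write $\widehat\partial$, $\widehat N$ and $T$ for the Fr\'echet subdifferential, the Fr\'echet normal cone and the contingent cone. For $\varphi$ Lipschitz near $\bar x$, the set $\partial\varphi(\bar x;u)$ consists of the weak$^*$ limits of sequences $x_k^*\in\widehat\partial\varphi(\bar x+t_ku_k)$ with $t_k\downarrow0$ and $u_k\to u$. The cone $N(\bar y;\Lambda;v)$ is obtained in the same way from $\widehat N(\bar y+t_kv_k;\Lambda)$. The zero direction gives the usual limiting constructions. The set $DP(\bar x)(u)$ consists of the norm cluster points of $(P(\bar x+tu)-\bar y)/t$ as $t\downarrow0$. If the limit exists, it is denoted by $P'(\bar x;u)$; it is then a Hadamard directional derivative, since $P$ is Lipschitz.

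If $\Lambda$ is convex and $v\in T(\bar y;\Lambda)$, then
\begin{equation}\label{eq:convexN}
  N(\bar y;\Lambda;v)=\{z^*\in\widehat N(\bar y;\Lambda)\mid\ip{z^*}{v}=0\}.
\end{equation}
Indeed, a normal $z_k^*$ at $\bar y+t_kv_k$ satisfies $\ip{z_k^*}{v_k}\ge0$, which gives ``$\subset$''. A functional on the right attains its supremum over $\Lambda$ up to $o(t)$ at points $\bar y+tv+o(t)$ of $\Lambda$, so the Br{\o}ndsted--Rockafellar theorem gives ``$\supset$''.

\subsection{Fuzzy Calculus in Asplund Spaces}
We use the following properties of an Asplund space $Z$.
\begin{enumerate}
\item[(A1)] Bounded sequences in $Z^*$ have weak$^*$ convergent subsequences. For every nonempty weak$^*$ compact convex $M\subset Z^*$ there are $z^*\in M$ and $z_0\in Z$ such that the slices $\{m\in M\mid\ip{m}{z_0}>\sigma_M(z_0)-\alpha\}$, $\alpha>0$, contain $z^*$ and their norm diameters tend to $0$ with $\alpha$ (see \cite{M,Ph}).
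\item[(A2)] Let $\varphi_1$ be Lipschitz near $z$, let $\varphi_2$ be lower semicontinuous, and let $z^*\in\widehat\partial(\varphi_1+\varphi_2)(z)$. For each $\eps>0$ there are $z_i\in z+\eps\B_Z$ and $z_i^*\in\widehat\partial\varphi_i(z_i)$ with $\|z_1^*+z_2^*-z^*\|\le\eps$ \cite[Theorem~2.33]{M}.
\item[(A3)] Let $A_1\supset A_2\supset\cdots$ be bounded subsets of $Z^*$, and let $A$ be the set of weak$^*$ limits of sequences $z_n^*\in A_n$. Then $\bigcap_n\cls A_n=\cls A$. If $Z$ is WCG, this set equals $A$ (\cite{BF}, \cite[Lemma~3.58]{M}).
\end{enumerate}
For Lipschitz functions, (A1) and (A2) give
\begin{equation}\label{eq:sum}
  \partial(\varphi_1+\varphi_2)(\bar x;u)\subset\partial\varphi_1(\bar x;u)+\partial\varphi_2(\bar x;u).
\end{equation}

We call $w$ \emph{$\rho$-stationary} for $\varphi$ \emph{along} a subspace $F$ if $w$ is a local minimizer of $\varphi+\rho\|\cdot-w\|$ on $w+F$. We omit $F$ when it is the whole space. By the triangle inequality, a local minimizer of $\varphi+\rho\|\cdot-w_0\|$ is $\rho$-stationary, whatever $w_0$ is. The next two lemmas are standard; we prove them in the form needed.

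\begin{lemma}\label{lem:fuzzy}
Let $W,Z$ be Asplund, let $\psi:W\to\R$ and $\Psi:W\to Z$ be Lipschitz near $w$, and let $M\subset Z^*$ be nonempty, convex and weak$^*$ compact. Suppose that $w$ is $\rho$-stationary for $\psi+\sigma_M\circ\Psi$ along a closed subspace $F$. Then for each $\eps>0$ there are $z^*\in M$, $w'\in w+\eps\B_W$ and $w^*\in\widehat\partial(\psi+\ip{z^*}{\Psi})(w')$ with $\|w^*|_F\|\le\rho+\eps$.
\end{lemma}

\begin{proof}
For large $C$, the point $(w,\Psi(w))$ locally minimizes the sum of
\[
  \psi(x)+\delta_{\operatorname{gph}\Psi}(x,z)
  \quad\text{and}\quad
  \rho\|x-w\|+Cd_{w+F}(x)+\sigma_M(z).
\]
The second function is convex and Lipschitz, with subgradients in $(\rho\B_{W^*}+F^\perp)\times M$. Given $\eps'>0$, (A2) yields $z^*\in M$ and a Fr\'echet subgradient $(a^*,-p^*)$ of the first function at some $(w'',\Psi(w''))$, with $\|w''-w\|\le\eps'$, $\|a^*|_F\|\le\rho+\eps'$ and $\|p^*-z^*\|\le\eps'$. Since $\Psi$ is Lipschitz, $a^*\in\widehat\partial(\psi+\ip{p^*}{\Psi})(w'')$. Now use (A2) again to split off $\ip{p^*-z^*}{\Psi}$, whose Lipschitz constant is $O(\eps')$.
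\end{proof}

\begin{lemma}\label{lem:dist}
Let $Y$ be Asplund, $y^*\in\widehat\partial d_\Lambda(y)$ and $0<\eps<1$. Then there are $a\in\Lambda$ and $a^*\in\widehat N(a;\Lambda)$ with $\|a-y\|\le d_\Lambda(y)+2\eps$ and $\|a^*-y^*\|\le3\eps$.
\end{lemma}

\begin{proof}
Choose $r\in(0,\eps)$ with $d_\Lambda(y+e)\ge d_\Lambda(y)+\ip{y^*}{e}-\eps\|e\|$ for $\|e\|\le r$. Choose $a_0\in\Lambda$ with $\|y-a_0\|<d_\Lambda(y)+\eps r/2$. For $a\in\Lambda\cap(a_0+r\B_Y)$ we have $d_\Lambda(y+a-a_0)\le\|y-a_0\|$, and hence
\[
  -\ip{y^*}{a-a_0}+\eps\|a-a_0\|>-\eps r/2 .
\]
Ekeland's principle gives a point within $r/2$ of $a_0$ that is $2\eps$-stationary for $\delta_\Lambda-y^*$. Apply (A2) there with tolerance $r/2$.
\end{proof}

\subsection{Critical Directions and Rescaling}
A \emph{directional neighborhood} of $\bar x$ in the direction $u$ is a set $\{\bar x+tu'\mid0\le t\le\delta,\ \|u'-u\|\le\delta\}$ with $\delta>0$. These sets generate the same filter as those of \cite[Definition~2.3]{MY}.

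\begin{definition}[cf.\ \cite{BY,G13}]
(i) The direction $u$ is \emph{critical} if there are $t_k\downarrow0$ with $f(\bar x+t_ku)\le f(\bar x)+o(t_k)$ and $d_\Lambda(P(\bar x+t_ku))=o(t_k)$.

(ii) The mapping $G$ is \emph{metrically subregular} at $(\bar x,0)$ in the direction $u$, with constant $\kappa>0$, if $d_{P^{-1}(\Lambda)}\le\kappa\,d_\Lambda\circ P$ on a directional neighborhood.

(iii) Problem \eqref{eq:model} is \emph{calm} at $\bar x$ in the direction $u$, with constant $c>0$, if $f+c\,d_\Lambda\circ P\ge f(\bar x)$ on a directional neighborhood.
\end{definition}

For Lipschitz data, (i) agrees with \cite[Definition~3.1]{MY}. If $\bar x$ is a local minimizer, then $f+\ell_fd_{P^{-1}(\Lambda)}\ge f(\bar x)$ near $\bar x$. Thus \emph{at a local minimizer, {\rm(ii)} implies {\rm(iii)} with $c=\kappa\ell_f$.}

A \emph{scale} for $u$ is a sequence $t_k\downarrow0$ if $u\ne0$, and the constant sequence $t_k=1$ if $u=0$. Given a scale, put $x_k:=\bar x+t_ku$ and
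\begin{gather*}
  f_k(h):=\frac{f(x_k+t_kh)-f(x_k)}{t_k},\qquad
  P_k(h):=\frac{P(x_k+t_kh)-P(x_k)}{t_k},\\
  d_k(y):=\frac{d_\Lambda(P(x_k)+t_ky)-d_\Lambda(P(x_k))}{t_k}.
\end{gather*}
For real functions $\varphi_k$ that are equi-Lipschitz on a fixed ball about $0$, let $\partial[\varphi_k]$ be the set of weak$^*$ limits of sequences $z_n^*\in\widehat\partial\varphi_{k_n}(h_n)$ with $k_n\to\infty$ and $h_n\to0$. Rescaling preserves Fr\'echet subgradients, so
\begin{equation}\label{eq:rescale}
  \partial[f_k+\ip{z^*}{P_k}]\subset\partial L_{z^*}(\bar x;u).
\end{equation}

\begin{lemma}\label{lem:scale}
Let $u$ be critical, and let \eqref{eq:model} be calm at $\bar x$ in the direction $u$ with constant $c$. Then there are a scale, $r_0>0$ and $0\le\alpha_k\to0$ such that $d_\Lambda(P(x_k))/t_k\to0$ and
\begin{equation}\label{eq:key}
  f_k(h)+c\,d_k(y)+c\|P_k(h)-y\|\ge-\alpha_k
  \qquad(h\in r_0\B_X,\ y\in Y).
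\end{equation}
If, after passing to a subsequence, $(P(x_k)-\bar y)/t_k\to v$, then $v\in DP(\bar x)(u)\cap T(\bar y;\Lambda)$. If also $Y$ is Asplund, then $\partial[d_k]\subset N(\bar y;\Lambda;v)$.
\end{lemma}

\begin{proof}
For $u\ne0$, take a tail of the sequence in the definition of a critical direction. Put $\phi:=f+c\,d_\Lambda\circ P$ and $\alpha_k:=(\phi(x_k)-f(\bar x))/t_k$. Then $0\le\alpha_k\to0$, also for $u=0$. The left side of \eqref{eq:key} is at least
\[
  f_k(h)+c\,d_k(P_k(h))=\frac{\phi(x_k+t_kh)-\phi(x_k)}{t_k}\ge-\alpha_k .
\]
The assertion on $v$ is immediate. If $k_n\to\infty$ and $y_n\to0$, the points $p_n:=P(x_{k_n})+t_{k_n}y_n$ satisfy $(p_n-\bar y)/t_{k_n}\to v$ and $d_\Lambda(p_n)/t_{k_n}\to0$. Lemma~\ref{lem:dist}, applied at $p_n$ with $\eps=t_{k_n}/n$, gives the last assertion.
\end{proof}

\section{Directional Optimality Conditions}\label{sec:main}

In this section $\Lambda$ is an arbitrary closed set. We introduce the modulus $\chi_P$, compare it with the strict Lipschitz property (Proposition~\ref{prop:class}), and prove the multiplier rule (Theorem~\ref{thm:main}) after three lemmas.

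Recall from \cite[Definition~3.25]{M} that $P$ is \emph{weak$^*$ strictly Lipschitzian} at $\bar x$ if
\[
  \big\langle y_n^*,\,r_n^{-1}(P(\xi_n+r_nh)-P(\xi_n))\big\rangle\to0
\]
whenever $h\in X$, $\xi_n\to\bar x$, $r_n\downarrow0$ and $y_n^*\wto0$. Our modulus uses only base points on the ray $\bar x+\R_+u$.

\begin{definition}\label{def:chi}
For small $t,s>0$ let
\[
  \Delta_{t,s}P(h):=\frac{P(\bar x+tu+tsh)-P(\bar x+tu)}{ts}.
\]
The \emph{upper modulus of noncompactness} of $P$ at $\bar x$ in the direction $u$ is
\[
  \chi_P(\bar x;u):=\sup_{h\in\B_X}\ \inf_{E\in\mathcal F(Y)}\
  \limsup_{s\downarrow0}\,\limsup_{t\downarrow0}\,\dist(\Delta_{t,s}P(h),E).
\]
\end{definition}

The infimum is positively homogeneous in $h$. Since the quotients are bounded, it does not change if $E$ ranges over finite sets instead. For $u=0$ the quotients depend only on $ts$, and $\chi_P(\bar x;0)=0$ is a directional compactness condition of the kind used by Penot \cite{Pe}. Passing to the limit twice follows the pattern of lexicographic differentiation \cite{N} and of repeated linearization \cite{G19}.

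\begin{proposition}\label{prop:class}
We have $\chi_P(\bar x;u)=0$ in each of the following cases.
\begin{enumerate}[\rm(i)]
\item $Y$ is Asplund and $P$ is weak$^*$ strictly Lipschitzian at $\bar x$.
\item $P'(\bar x;\cdot)$ exists near $u$ and is directionally differentiable at $u$.
\item $P:L^p(0,1;\R^n)\to L^p(0,1;\R^m)$, $1<p<\infty$, is given by $P(x)=\beta\circ x$, where $\beta$ is Lipschitz and either is piecewise $C^1$ or has convex components.
\end{enumerate}
Moreover, suppose that $v=P'(\bar x;u)$ exists, that $R$ is Lipschitz near $\bar y$, and that $\chi_P(\bar x;u)=\chi_R(\bar y;v)=0$. Then $\chi_{R\circ P}(\bar x;u)=0$.
\end{proposition}

\begin{proof}
(i) We follow the usual argument; cf.\ \cite[Proposition~3.26]{M}. Suppose that $\chi_P(\bar x;u)>\eta>0$. For some $h$ we can choose inductively $t_n,s_n\downarrow0$ such that $q_n:=\Delta_{t_n,s_n}P(h)$ has distance greater than $\eta$ from the span of $q_1,\dots,q_{n-1}$. Take $y_n^*\in\B_{Y^*}$ vanishing on that span, with $\ip{y_n^*}{q_n}>\eta$. A subsequence converges weak$^*$ to some $y^*$, which vanishes at every $q_i$. Hence $\ip{y_n^*-y^*}{q_n}>\eta$, a contradiction.

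In case (ii), the limit $\lim_{s\downarrow0}\lim_{t\downarrow0}\Delta_{t,s}P(h)$ exists for every $h$. In case (iii), $\beta$ satisfies (ii) at every point and in every direction, and dominated convergence transfers this to $P$.

For the last assertion, note that for every $w\in Y$ and small $t$,
\[
  \|\Delta_{t,s}(R\circ P)(h)-\Delta_{t,s}R(w)\|
  \le\ell_R\Big(\|\Delta_{t,s}P(h)-w\|+\frac{2\|P(\bar x+tu)-\bar y-tv\|}{ts}\Big).
\]
Here $\ell_R$ is a Lipschitz constant of $R$, whose quotients are taken at $(\bar y,v)$. The last term vanishes as $t\downarrow0$. Let $w$ range over a finite set that approximates the quotients of $P$, and use $\chi_R(\bar y;v)=0$ for each such $w$.
\end{proof}

The first lemma lets the multiplier vary in a limit. Its second case is the scalarization argument of \cite{M,MY2}.

\begin{lemma}\label{lem:change}
Fix a scale. Let $k_n\to\infty$, $h_n\to0$, $z_n^*\wto z^*$ and $x_n^*\wto x^*$, where $x_n^*\in\widehat\partial(f_{k_n}+\ip{z_n^*}{P_{k_n}})(h_n)$. If $\|z_n^*-z^*\|\to0$, or if $P$ is weak$^*$ strictly Lipschitzian at $\bar x$, then $x^*\in\partial L_{z^*}(\bar x;u)$.
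\end{lemma}

\begin{proof}
By (A2), $\|x_n^*-a_n^*-b_n^*\|\to0$ for some $a_n^*\in\widehat\partial(f_{k_n}+\ip{z^*}{P_{k_n}})(h_n')$ and $b_n^*\in\widehat\partial\ip{z_n^*-z^*}{P}(\xi_n)$, with $h_n'\to0$ and $\xi_n\to\bar x$. For each $h$ there are $r_n\downarrow0$ with
\[
  \ip{b_n^*}{h}\le\big\langle z_n^*-z^*,\,r_n^{-1}(P(\xi_n+r_nh)-P(\xi_n))\big\rangle+1/n .
\]
The right side tends to $0$ in both cases. Using $h$ and $-h$, we get $b_n^*\wto0$. Hence $a_n^*\wto x^*$, and \eqref{eq:rescale} applies.
\end{proof}

When neither case applies, we fix the multiplier before taking limits of subgradients. The next lemma selects it from an inequality that holds on the whole space.

\begin{lemma}\label{lem:select}
Let $W$ be a Banach space and $Y$ an Asplund space. Let $\psi:W\to\R$ and $\Psi:W\to Y$ be Lipschitz, with $\psi+c\|\Psi\|\ge0$ on $W$. Then there is $z^*\in c\B_{Y^*}$ such that $\psi+\ip{z^*}{\Psi}$ has an $\eps$-stationary point for every $\eps>0$.
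\end{lemma}

\begin{proof}
Consider the nonempty weak$^*$ compact convex sets $M\subset c\B_{Y^*}$ with $\psi+\sigma_M\circ\Psi\ge0$ on $W$. The ball $c\B_{Y^*}$ is one of them. So is the intersection of any chain of them, because for fixed $w$ the sets $\{m\in M\mid\psi(w)+\ip{m}{\Psi(w)}\ge0\}$ are nonempty, weak$^*$ compact and nested. By Zorn's lemma there is a minimal such set $M$. If it is a singleton, Ekeland's principle finishes the proof.

Otherwise, take $z^*\in M$ and $z_0\in Y$ as in (A1). Fix $\lambda\in(0,1)$ and one of the corresponding slices $S\ne M$ of diameter at most $\lambda$. The set $M':=M\setminus S$ is nonempty, convex and weak$^*$ compact. Put
\[
  \phi:=\psi+\sigma_M\circ\Psi,\qquad
  \phi':=\psi+\sigma_{M'}\circ\Psi,\qquad
  \theta:=(1-\lambda)\phi+\lambda\phi'.
\]
Let $C$ be a Lipschitz constant of $\phi$, $\phi'$ and $\Psi$ that is independent of $\lambda$. The set $(1-\lambda)M+\lambda M'$ is a proper subset of $M$, since its support function is smaller at $z_0$. By minimality, $\theta(w_0)<0$ for some $w_0$.

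Since $\phi\ge0$, the function $\theta+\lambda C\|\cdot-w_0\|$ is bounded below by $\lambda\phi'(w_0)$. Ekeland's principle gives a $\lambda$-stationary point $\bar w$ of this function with $\theta(\bar w)\le\theta(w_0)<0$. As $\phi=\theta+\lambda(\phi-\phi')$, the point $\bar w$ is $\lambda(3C+1)$-stationary for $\phi$.

Moreover, $\phi'(\bar w)<0$, so $\phi'(w)<0\le\phi(w)$ for $w$ near $\bar w$. For such $w$, a maximizer $m$ of $\ip{\cdot}{\Psi(w)}$ over $M$ must lie in $S$, whence $\|m-z^*\|\le\lambda$. Therefore
\begin{align*}
  \phi(w)-\phi(\bar w)&\le\psi(w)-\psi(\bar w)+\ip{m}{\Psi(w)-\Psi(\bar w)}\\
  &\le\psi(w)-\psi(\bar w)+\ip{z^*}{\Psi(w)-\Psi(\bar w)}+\lambda C\|w-\bar w\|.
\end{align*}
Thus $\bar w$ is $\lambda(4C+1)$-stationary for $\psi+\ip{z^*}{\Psi}$, and $z^*$ does not depend on $\lambda$.
\end{proof}

The lemma does not locate the stationary points. We therefore apply it to a limit of rescalings, every point of which corresponds to points close to $\bar x$. Fix an ultrafilter $\mathcal U$ on $\mathbb N^2$ that contains all sets $\{(j,k)\mid j\ge j_0,\ k\ge k_0(j)\}$, where $j_0\in\mathbb N$ and $k_0:\mathbb N\to\mathbb N$. For real functions $\varphi_k$ that vanish at $0$ and are equi-Lipschitz on a ball about $0$, put
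\[
  \varphi_\infty(h):=\lim_{\mathcal U}j\varphi_k(h/j).
\]
This function is defined and Lipschitz on the whole space.

\begin{lemma}\label{lem:transfer}
Let $\varphi_k$ be such functions on an Asplund space $Z$, and let $\rho\ge0$. If $\varphi_\infty$ has a $(\rho+\eps)$-stationary point for every $\eps>0$, then $\cls\partial[\varphi_k]$ meets $\rho\B_{Z^*}$. The closure can be omitted if $Z$ is WCG.
\end{lemma}

\begin{proof}
For large $n$, the sets $A_n:=\bigcup\{\widehat\partial\varphi_k(h)\mid k\ge n,\ \|h\|<1/n\}$ are bounded. Fix such an $n$, a nonzero $F\in\mathcal F(Z)$ and $\eps\in(0,1)$. Choose $h_0$ and $r>0$ such that $h_0$ minimizes $\varphi_\infty+(\rho+\eps)\|\cdot-h_0\|$ on the compact set $B:=h_0+r\B_F$.

The equi-Lipschitz functions $\varphi_{j,k}:=j\varphi_k(\cdot/j)$ converge to $\varphi_\infty$ along $\mathcal U$, uniformly on $B$. Pick $k\ge n$ and $j>n(\|h_0\|+r+1)$ with $|\varphi_{j,k}-\varphi_\infty|<\eps r/2$ on $B$. Then $\varphi_{j,k}+(\rho+2\eps)\|\cdot-h_0\|$ is larger on the relative boundary of $B$ than at $h_0$. A minimizer of this function over $B$ is therefore $(\rho+2\eps)$-stationary for $\varphi_{j,k}$ along $F$. Lemma~\ref{lem:fuzzy} with $M=\{0\}$ gives $z^*\in A_n$ with $\|z^*|_F\|\le\rho+3\eps$.

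These functionals form a bounded net indexed by $(n,F,\eps)$. Any weak$^*$ cluster point lies in $\rho\B_{Z^*}\cap\bigcap_n\cls A_n$, and (A3) completes the proof.
\end{proof}

We can now state the first main result. Its calmness assumption holds, with $c=\kappa\ell_f$, at every local minimizer at which $G$ is metrically subregular in the direction $u$.

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be Asplund spaces, let $u$ be a critical direction, and let \eqref{eq:model} be calm at $\bar x$ in the direction $u$ with constant $c$.
\begin{enumerate}[\rm(i)]
\item If $\chi_P(\bar x;u)=0$, there are $v\in DP(\bar x)(u)\cap T(\bar y;\Lambda)$ and $z^*\in\cls N(\bar y;\Lambda;v)$ with $\|z^*\|\le c$ and
\[
  0\in\cls\partial L_{z^*}(\bar x;u).
\]
\item If $Y$ is reflexive and $v=P'(\bar x;u)$ exists, there is $z^*\in N(\bar y;\Lambda;v)$ with $\|z^*\|\le c$ and
\begin{equation}\label{eq:chibound}
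  \dist\big(0,\cls\partial L_{z^*}(\bar x;u)\big)\le\nu c\,\chi_P(\bar x;u).
\end{equation}
\item The closure in $X^*$ can be omitted if $X$ is WCG, and the closure in $Y^*$ if $Y$ is WCG. If $P$ is weak$^*$ strictly Lipschitzian at $\bar x$, then {\rm(i)} holds without closures in all Asplund spaces.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\chi:=\chi_P(\bar x;u)$ and take the scale of Lemma~\ref{lem:scale}.

\textbf{Step 1: The direction $v$.}
We claim that $(P(x_k)-\bar y)/t_k$ has a convergent subsequence. Only case (i) with $u\ne0$ needs proof. Given $\eps>0$, choose $E\in\mathcal F(Y)$ and $s>0$ such that $\dist(\Delta_{t,s}P(u),E)\le\eps$ for all small $t$. Telescoping gives
\[
  \frac{P(\bar x+tu)-\bar y}{t}=\sum_{i\ge1}\frac{s}{(1+s)^i}\,\Delta_{t(1+s)^{-i},\,s}P(u).
\]
The weights sum to $1$, so the left side is within $\eps$ of $E$ for small $t$. It is also bounded. Hence our sequence is totally bounded, and we pass to a subsequence with limit $v$.

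\textbf{Step 2: The limit of the rescaled mappings.}
Put $q_{j,k}(h):=jP_k(h/j)=\Delta_{t_k,1/j}P(h)$. If $\eta>\chi\|h\|$, there is $E\in\mathcal F(Y)$ with $\lim_{\mathcal U}\dist(q_{j,k}(h),E)<\eta$. Nearest points in $E$ are bounded, so they converge along $\mathcal U$ to some $w$ with
\[
  \lim_{\mathcal U}\|q_{j,k}(h)-w\|<\eta .
\]
In case (i), $q_{j,k}(h)$ is thus Cauchy along $\mathcal U$ and has a norm limit $\Phi(h)$. In case (ii), let $\Phi(h)$ be its weak limit along $\mathcal U$; then $\|\Phi(h)-w\|<\eta$. In a Hilbert space we have, more precisely,
\[
  \lim_{\mathcal U}\|q_{j,k}(h)-w\|^2=\lim_{\mathcal U}\|q_{j,k}(h)-\Phi(h)\|^2+\|\Phi(h)-w\|^2 .
\]
In all cases $\Phi:X\to Y$ is Lipschitz and
\begin{equation}\label{eq:defect}
  \lim_{\mathcal U}\|q_{j,k}(h)-\Phi(h)\|\le\nu\chi\|h\|.
\end{equation}

\textbf{Step 3: The multiplier.}
Put $\rho:=\nu c\chi$. Evaluate \eqref{eq:key} at $(h/j,y/j)$ and multiply by $j$. Since $\lim_{\mathcal U}j\alpha_k=0$, estimate \eqref{eq:defect} gives
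\[
  f_\infty(h)+\rho\|h\|+c\,d_\infty(y)+c\|\Phi(h)-y\|\ge0
  \qquad\text{for all }(h,y)\in X\times Y.
\]
Apply Lemma~\ref{lem:select} on $X\times Y$, with the sum norm and $\Psi(h,y):=\Phi(h)-y$. We obtain $z^*\in c\B_{Y^*}$ such that
\[
  \big(f_\infty(h)+\ip{z^*}{\Phi(h)}+\rho\|h\|\big)+\big(c\,d_\infty(y)-\ip{z^*}{y}\big)
\]
has an $\eps$-stationary point for every $\eps>0$. Its first component is $(\rho+\eps)$-stationary for $f_\infty+\ip{z^*}{\Phi}$. Its second component is $\eps$-stationary for $c\,d_\infty-z^*$.

Now apply Lemma~\ref{lem:transfer} to $f_k+\ip{z^*}{P_k}$ and to $c\,d_k-z^*$. By \eqref{eq:rescale} and Lemma~\ref{lem:scale},
\[
  \cls\partial L_{z^*}(\bar x;u)\cap\rho\B_{X^*}\ne\emptyset,\qquad
  z^*\in c\cls\partial[d_k]\subset\cls N(\bar y;\Lambda;v).
\]
Each closure is superfluous if the corresponding space is WCG. This proves (i), (ii) and the first part of (iii).

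\textbf{Step 4: The strictly Lipschitzian case.}
Here $\chi=0$ by Proposition~\ref{prop:class}, so Step~1 applies. Put $\beta_k:=\sqrt{\alpha_k}+1/k$. The left side of \eqref{eq:key} vanishes at the origin. For large $k$, Ekeland's principle gives it a $\beta_k$-stationary point within $\beta_k$ of the origin. Lemma~\ref{lem:fuzzy} with $M=c\B_{Y^*}$ yields $(h_k,y_k)\to0$, $z_k^*\in c\B_{Y^*}$ and
\[
  x_k^*\in\widehat\partial(f_k+\ip{z_k^*}{P_k})(h_k),\qquad y_k^*\in\widehat\partial d_k(y_k),
\]
with $\|x_k^*\|\to0$ and $\|cy_k^*-z_k^*\|\to0$. Along a subsequence, $z_k^*\wto z^*$. Lemma~\ref{lem:scale} gives $z^*\in N(\bar y;\Lambda;v)$, and Lemma~\ref{lem:change} gives $0\in\partial L_{z^*}(\bar x;u)$.
\end{proof}

By \eqref{eq:sum}, assertion (i) without closures implies \eqref{eq:MY}. The last part of (iii) therefore recovers the rule of \cite[Theorem~3.8]{MY}, without its differentiability assumption. In reflexive spaces, \eqref{eq:MY} now holds for all mappings described in Proposition~\ref{prop:class}.

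\section{A Necessary and Sufficient Condition for Convex Constraint Sets}\label{sec:convex}

We now determine exactly which mappings admit a multiplier rule in weak$^*$ closed form. In this section $Y$ is a \emph{separable Banach space}, $\Lambda$ is \emph{convex}, and $v=P'(\bar x;u)$ exists. The relevant modulus measures noncompactness along arcs, and it uses lower limits.

\begin{definition}\label{def:mu}
An \emph{arc} is a $1$-Lipschitz mapping $\gamma:[0,1]\to X$ with $\gamma(0)=0$ whose range spans a finite-dimensional subspace. The \emph{arc modulus} of $P$ at $\bar x$ in the direction $u$ is
\[
  \mu_P(\bar x;u):=\sup_{(t_k),\,\gamma}\ \inf_{E\in\mathcal F(Y)}\
  \liminf_{s\downarrow0}\,\liminf_{k\to\infty}\frac{\dist(P_k(\gamma(s)),E)}{s},
\]
where the supremum runs over all scales for $u$ and all arcs.
\end{definition}

For $u=0$ we simply have $P_k(\gamma(s))=P(\bar x+\gamma(s))-\bar y$. In general, $P_k(\gamma(s))/s=\Delta_{t_k,s}P(\gamma(s)/s)$, and $\gamma(s)/s$ stays in a compact subset of $\B_X$. Taking finite nets of that subset shows that $\mu_P(\bar x;u)\le\chi_P(\bar x;u)$.

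We need two lemmas. The first replaces a set of multipliers by a polytope, that is, by the convex hull of finitely many of its points.

\begin{lemma}\label{lem:polytope}
Let $M\subset c\B_{Y^*}$ be nonempty and convex, let $E\in\mathcal F(Y)$, and let $\eps>0$. There are a polytope $M_0\subset M$ and a compact set $C\subset Y$ such that
\[
  \min_{e\in C}\big(\sigma_M(e)+c\|q-e\|\big)\le\sigma_{M_0}(q)+\nu c\dist(q,E)+\eps
  \qquad(q\in\ell_P\B_Y).
\]
\end{lemma}

\begin{proof}
Take $C:=2\ell_P\B_E$. By compactness, some polytope $M_0\subset M$ satisfies $\sigma_M\le\sigma_{M_0}+\eps$ on $C$. A point $e\in E$ nearest to $q$ lies in $C$ and gives the inequality with $\nu=2$.

Now let $Y=Y^*$ be a Hilbert space, and choose $n$ with $c\ell_P/\sqrt n\le\eps/2$. Starting from $E^0:=E$, choose polytopes $M^i\subset M$ with $\sigma_M\le\sigma_{M^i}+\eps/2$ on $\ell_P\B_{E^i}$, and put $E^{i+1}:=E^i+\operatorname{span}M^i$. Let $\pi_i$ be the orthogonal projection onto $E^i$. The vectors $\pi_{i+1}q-\pi_iq$ are orthogonal, so one of them with $0\le i<n$ has norm at most $\ell_P/\sqrt n$. For $e:=\pi_iq$ we get $\|q-e\|\le\dist(q,E)$ and
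\[
  \sigma_M(e)\le\sigma_{M^i}(\pi_{i+1}q)+\eps=\sigma_{M^i}(q)+\eps .
\]
Take $C:=\ell_P\B_{E^n}$ and let $M_0$ be the convex hull of $M^0,\dots,M^{n-1}$.
\end{proof}

The second lemma is the classical construction of a descent curve; cf.\ \cite{DIL}.

\begin{lemma}\label{lem:descent}
Let $F$ be finite-dimensional, and let $\theta$ be Lipschitz near $r\B_F$ with $\theta(0)=0$. If $\theta$ has no $\delta$-stationary point in $r\B_F$, then there is a $1$-Lipschitz $\gamma:[0,r]\to F$ with $\gamma(0)=0$ and $\theta(\gamma(s))\le-\delta s$ for all $s$.
\end{lemma}

\begin{proof}
Fix $m\in\mathbb N$ and put $h_0:=0$. For $i<m$, let $h_{i+1}$ minimize $\theta+\delta\|\cdot-h_i\|$ on $h_i+(r/m)\B_F$. An interior minimizer would be $\delta$-stationary. Hence $\|h_{i+1}-h_i\|=r/m$ and $\theta(h_{i+1})\le\theta(h_i)-\delta r/m$. Join these points by segments, let $m\to\infty$, and use the Arzel\`a--Ascoli theorem.
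\end{proof}

\begin{theorem}\label{thm:upper}
Let $u$ be critical, and let \eqref{eq:model} be calm at $\bar x$ in the direction $u$ with constant $c$. Put $M:=N(\bar y;\Lambda;v)\cap c\B_{Y^*}$. Then
\begin{equation}\label{eq:mubound}
  \dist\Big(0,\ \cls\bigcup_{z^*\in M}\partial L_{z^*}(\bar x;u)\Big)\le\nu c\,\mu_P(\bar x;u).
\end{equation}
\end{theorem}

\begin{proof}
Let $K$ be the weak$^*$ compact set in \eqref{eq:mubound}, and let $0<\delta<\dist(0,K)$. We must show that $\delta\le\nu c\,\mu_P(\bar x;u)$. Finitely many of the weak$^*$ open sets $\{x^*\mid\ip{x^*}{h}>\delta\}$, $h\in\B_X$, cover $K$. Hence there is $F\in\mathcal F(X)$ with
\begin{equation}\label{eq:F}
  \|x^*|_F\|>\delta\qquad(x^*\in K).
\end{equation}
Take the scale of Lemma~\ref{lem:scale}, and fix subspaces $E_1\subset E_2\subset\cdots$ in $\mathcal F(Y)$ with dense union.

\textbf{Step 1: The rescaled distance function.}
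For a closed convex set $A$ and $a\in A$, one has $d_A(a+te)/t\to d_{T(a;A)}(e)$ as $t\downarrow0$. Put $T_1:=T(\bar y;\Lambda)$ and $T_2:=T(v;T_1)$. If $u\ne0$, then $d_k(y)\to d_{T_1}(v+y)$. If $u=0$, then $d_k(y)=d_\Lambda(\bar y+y)$ and $T_2=T_1$. In both cases $\lim_{s\downarrow0}\lim_kd_k(se)/s=d_{T_2}(e)$. By \eqref{eq:convexN}, the polar of $T_2$ is $N(\bar y;\Lambda;v)$, so $c\,d_{T_2}=\sigma_M$. All these functions are equi-Lipschitz. Hence, for every compact $C\subset Y$,
\begin{equation}\label{eq:dlimit}
  \lim_{s\downarrow0}\,\limsup_{k\to\infty}\,\max_{e\in C}\big|c\,d_k(se)/s-\sigma_M(e)\big|=0 .
\end{equation}

\textbf{Step 2: One curve for each $E_n$.}
Let $M_n$ and $C_n$ be given by Lemma~\ref{lem:polytope} for $E_n$ and $\eps=1/n$, and put $\theta_{n,k}:=f_k+\sigma_{M_n}\circ P_k$. We claim that there is $r_n>0$ such that, for large $k$, no point of $r_n\B_F$ is $\delta$-stationary for $\theta_{n,k}$ along $F$.

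Otherwise such points exist for indices $k_i\to\infty$ and tend to $0$. Apply Lemma~\ref{lem:fuzzy} with $Z=\R^m$, the unit simplex, and the mapping obtained by pairing $P_{k_i}$ with the $m$ vertices of $M_n$. This gives $z_i^*\in M_n$, $h_i\to0$ and $x_i^*\in\widehat\partial(f_{k_i}+\ip{z_i^*}{P_{k_i}})(h_i)$ with $\|x_i^*|_F\|\le\delta+1/i$. Along a subsequence, $z_i^*$ converges in norm and $x_i^*\wto x^*$. Lemma~\ref{lem:change} shows that $x^*\in K$, contrary to \eqref{eq:F}. This proves the claim.

For large $k$, Lemma~\ref{lem:descent} provides $1$-Lipschitz curves $\gamma_{n,k}:[0,r_n]\to F$ starting at $0$, with $\theta_{n,k}(\gamma_{n,k}(s))\le-\delta s$. Pass to a diagonal subsequence of the scale so that, for every $n$, they converge uniformly to a curve $\gamma_n$. Then $\limsup_k\theta_{n,k}(\gamma_n(s))\le-\delta s$.

Use \eqref{eq:key} with $h=\gamma_n(s)$ and $y=se$, where $e\in C_n$ is the point that Lemma~\ref{lem:polytope} provides for $q=P_k(h)/s$. We obtain
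\[
  -\alpha_k\le\theta_{n,k}(h)+\nu c\dist(P_k(h),E_n)+s/n+\big(c\,d_k(se)-s\,\sigma_M(e)\big).
\]
By \eqref{eq:dlimit}, after decreasing $r_n$,
\begin{equation}\label{eq:gamman}
  \nu c\,\liminf_{k\to\infty}\dist(P_k(\gamma_n(s)),E_n)\ge(\delta-2/n)s\qquad(0<s\le r_n).
\end{equation}

\textbf{Step 3: Joining the curves.}
By a diagonal argument, choose $s_j\downarrow0$ such that $w_n:=\lim_j\gamma_n(s_j)/s_j\in\B_F$ exists for every $n$. Since $\B_F$ is compact, we may pass to a subsequence in $n$ and relabel so that $\|w_{n+1}-w_n\|<2^{-n}$. This preserves \eqref{eq:gamman}. Among the $s_j$, choose $1\ge b_1>b_2>\cdots\to0$ with $b_n\le r_n$ such that
\[
  J_n:=\gamma_{n+1}(b_{n+1})-\gamma_n(b_{n+1})\quad\text{satisfies}\quad\|J_n\|\le2^{-n}b_{n+1}.
\]
Define
\[
  \gamma(s):=\gamma_n(s)+\sum_{m\ge n}J_m\qquad(b_{n+1}\le s\le b_n),
\]
put $\gamma(0):=0$, and let $\gamma$ be constant on $[b_1,1]$. The pieces agree at their common endpoints, and $\|\gamma(s)-\gamma_n(s)\|\le2^{1-n}s$ on $[b_{n+1},b_n]$. Thus $\gamma$ is an arc. Since the $E_n$ increase, \eqref{eq:gamman} yields
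\[
  \nu c\,\liminf_{s\downarrow0}\,\liminf_{k\to\infty}\frac{\dist(P_k(\gamma(s)),E)}{s}\ge\delta
\]
for $E=E_m$ and every $m$. For arbitrary $E\in\mathcal F(Y)$ and $\eps>0$, the compact set $2\ell_P\B_E$ lies within $\eps$ of some $E_m$. Then $d_{E_m}\le d_E+\eps$ on $\ell_P\B_Y$. So the last display holds for every $E\in\mathcal F(Y)$, as required.
\end{proof}

To prove a converse, we allow one slack variable and two affine constraint functions. An \emph{extension} of $P$ is a mapping
\[
  \widetilde P:X\times\R\to Y\times\R^2,\qquad\widetilde P(x,r)=(P(x),A(x,r)),
\]
with $A$ continuous and affine. The products carry the $\ell^2$-sum norms, the reference point is $(\bar x,0)$, and the direction is $(u,0)$. An extension has the same arc modulus as $P$, because $\R^2$ can be absorbed into $E$ and arcs in $X\times\R$ project to arcs in $X$.

An \emph{admissible problem} is a problem of the form \eqref{eq:model} with a Lipschitz objective, a closed convex constraint set and an extension of $P$ as constraint mapping. We require that $(\bar x,0)$ be a local minimizer, that $(u,0)$ be critical, and that the constraint be metrically subregular in this direction. Its \emph{multipliers} are the elements of the corresponding directional normal cone.

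\begin{theorem}\label{thm:lower}
Let $0<\eta<\mu_P(\bar x;u)$. There is an admissible problem, calm with constant $1$, whose Lagrangians $\widetilde L_{z^*}$ satisfy
\[
  \dist\Big(0,\ \cls\bigcup_{z^*}\partial\widetilde L_{z^*}\big((\bar x,0);(u,0)\big)\Big)\ge\eta .
\]
The union runs over all multipliers, of any norm. The rule \eqref{eq:MY} also fails for this problem.
\end{theorem}

\begin{proof}
We may assume that $\bar x=0$ and $\bar y=0$. Choose $\eps>0$ so small that $\eta_1:=(1+2\eps)\eta$ satisfies $\eta_1+2\eps<\mu_P(0;u)$. Fix $E_1\subset E_2\subset\cdots$ in $\mathcal F(Y)$ with $v\in E_1$ and dense union. There are a scale, an arc $\gamma$ and numbers $1\ge b_1>b_2>\cdots\to0$ such that
\begin{equation}\label{eq:far}
  \liminf_{k\to\infty}\dist(P_k(\gamma(s)),E_n)\ge(\eta_1+2\eps)s\qquad(0<s\le b_n).
\end{equation}
Put $p_k(s):=t_k(u+\gamma(s))$ for $0\le s\le b_1$. If $u\ne0$, choose $a\in X^*$ with $a(u)=1$. If $u=0$, let $a\equiv1$. After decreasing the $b_n$ and discarding finitely many $k$, we have $a(p_k(s))\le2t_k$, and all $p_k(s)$ lie in a ball about $0$ on which $P$ is Lipschitz.

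\textbf{Step 1: The constraint.}
Define
\begin{gather*}
  g(y,\alpha):=\sup_n\max\{\dist(y,E_n)-\eps b_{n+1}\alpha,\,0\},\\
  \widetilde\Lambda:=\{(y,\alpha,r)\mid g(y,\alpha)\le\eps r\},\qquad
  \widetilde P(x,r):=(P(x),a(x),r),
\end{gather*}
and put $\psi(x):=g(P(x),a(x))$, so that $\psi(0)=0$. The function $g(y,\alpha)-\eps r$ is convex and $(1+2\eps)$-Lipschitz. Hence $\widetilde\Lambda$ is closed and convex, and
\begin{equation}\label{eq:eb}
  \psi(x)-\eps r\le(1+2\eps)\,d_{\widetilde\Lambda}(\widetilde P(x,r)).
\end{equation}
Since $(x,\psi(x)/\eps)$ is feasible, \eqref{eq:eb} implies metric subregularity.

Let $z^*=(y^*,\alpha^*,r^*)$ be a multiplier. By \eqref{eq:convexN}, $z^*$ attains its maximum over $\widetilde\Lambda$ at $\widetilde P(0,0)+\widetilde P'((0,0);(u,0))=(v,1,0)$. If $e\in E_m$, then $(v+se,1,0)\in\widetilde\Lambda$ for small $|s|$, because only the finitely many terms of $g$ with $n<m$ are affected. Thus $y^*$ vanishes on every $E_m$, and $y^*=0$. If $u\ne0$, then \eqref{eq:convexN} also gives $\alpha^*=0$. If $u=0$, then $a$ is constant. In both cases $\ip{z^*}{\widetilde P}$ is an affine function of $r$ alone.

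\textbf{Step 2: The objective.}
We have $P(p_k(s))/t_k-P_k(\gamma(s))\to v\in E_1$. For $b_{n+1}<s\le b_n$, the $n$th term of $g$ and \eqref{eq:far} therefore give $\liminf_k\psi(p_k(s))/t_k\ge\eta_1s$. The functions $s\mapsto\psi(p_k(s))/t_k$ are nonnegative and equi-Lipschitz. Hence there are $0\le\beta_k\to0$, with $\beta_k=0$ if $u=0$, such that
\[
  \psi(p_k(s))\ge t_k(\eta_1s-\beta_k)\qquad(0\le s\le b_1).
\]
Let $F\in\mathcal F(X)$ contain $u$ and the range of $\gamma$, and let $\pi:X\to F$ be a bounded projection. The set
\[
  Q:=\{(0,0)\}\cup\big\{\big(p_k(s),\,t_k(\eta_1s-\beta_k)\big)\ \big|\ k\in\mathbb N,\ 0\le s\le b_1\big\}\subset F\times\R
\]
is compact, and $\psi(p)\ge b$ for all $(p,b)\in Q$. Let $C\ge\eta_1$ be a Lipschitz constant of $\psi$ on the ball chosen above, and define
\begin{gather*}
  f_0(w):=\min_{(p,b)\in Q}\big(C\|w-p\|-b\big)\quad(w\in F),\\
  \widetilde f(x,r):=\frac{f_0(\pi x)+C\|x-\pi x\|+\eps r}{1+2\eps}.
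\end{gather*}
Then $f_0+\psi\ge0$ near $0$ in $F$, and $f_0(0)=0$. Consequently $f_0(\pi x)+C\|x-\pi x\|+\psi(x)\ge0$ near $0$ in $X$. By \eqref{eq:eb},
\[
  \widetilde f+d_{\widetilde\Lambda}\circ\widetilde P\ge0=\widetilde f(0,0)\quad\text{near }(0,0).
\]
So $(0,0)$ is a local minimizer, and the problem is calm with constant $1$. The zero direction is always critical. For $u\ne0$, the direction $(u,0)$ is critical because $f_0(t_ku)\le t_k\beta_k$ and $(t_kv,t_k,0)\in\widetilde\Lambda$.

\textbf{Step 3: The subgradients.}
We have $u+\gamma(b_1)\notin\R_+u$. Otherwise $P_k(\gamma(b_1))$ would converge to a multiple of $v$, contrary to \eqref{eq:far}. Let $w=tu'\in F$, where $t>0$ is small and $u'$ is close to $u$. Then $w$ is none of the endpoints $p_k(b_1)$, and $w\ne0$ if $u\ne0$. Let $(p,b)\in Q$ attain the minimum that defines $f_0(w)$.

If $p\ne w$, then $f_0$ decreases at rate $C$ along the segment from $w$ to $p$. If $p=w$, then $(p,b)$ is the point of $Q$ given by some $k$ and some $s<b_1$. In that case, for $s<s'\le b_1$,
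\[
  f_0(p_k(s'))\le f_0(w)-\eta_1t_k(s'-s),\qquad\|p_k(s')-w\|\le t_k(s'-s).
\]
In both cases every element of $\widehat\partial f_0(w)$ has norm at least $\eta_1$.

The term $\|x-\pi x\|$ is invariant under translations by $F$, and $\pi u=u$. By Step~1, every Fr\'echet subgradient of every $\widetilde L_{z^*}$ at a point $(tu',r)$, with $t>0$ small and $u'\in X$ close to $u$, therefore has a restriction to $F\times\{0\}$ of norm at least $\eta$. This property is weak$^*$ closed, since $\dim F<\infty$, and the estimate follows. Finally, $\ip{z^*}{\widetilde P}$ is affine, so the sum in \eqref{eq:MY} equals the directional subdifferential of $\widetilde L_{z^*}$.
\end{proof}

Theorem~\ref{thm:upper}, applied to extensions of $P$, and Theorem~\ref{thm:lower} together give the second main result.

\begin{corollary}\label{cor:iff}
Let $X$ be Asplund, let $Y$ be a separable Banach space, and let $P$ be Lipschitz near $\bar x$ with a directional derivative $P'(\bar x;u)$. The following are equivalent.
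\begin{enumerate}[\rm(a)]
\item $\mu_P(\bar x;u)=0$.
\item Every admissible problem has a bounded set $M$ of multipliers such that
\[
  0\in\cls\bigcup_{z^*\in M}\partial\widetilde L_{z^*}\big((\bar x,0);(u,0)\big).
\]
\end{enumerate}
Moreover, let $\mathcal E$ be the supremum of the left side of \eqref{eq:mubound} over all admissible problems that are calm with constant $c=1$. Then
\[
  \mu_P(\bar x;u)\le\mathcal E\le2\mu_P(\bar x;u),
\]
and $\mathcal E=\mu_P(\bar x;u)$ if $Y$ is a Hilbert space.
\end{corollary}

\section{Joint Constraints and Examples}\label{sec:ex}

We first apply Theorem~\ref{thm:main} with $P=(P_1,P_2):X\to Y_1\times Y_2$ and $\Lambda=\Lambda_1\times\Lambda_2$, where the closed sets $\Lambda_i$ need not be convex.

\begin{corollary}\label{cor:joint}
Let $X,Y_1,Y_2$ be Asplund. Let $\bar x$ be a local minimizer, and let $G$ be metrically subregular at $(\bar x,0)$ in a critical direction $u$. Suppose either that the spaces are WCG and $\chi_{P_i}(\bar x;u)=0$ for $i=1,2$, or that both $P_i$ are weak$^*$ strictly Lipschitzian at $\bar x$. Then there are $v_i\in DP_i(\bar x)(u)$ and $z_i^*\in N(P_i(\bar x);\Lambda_i;v_i)$ with
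\[
  0\in\partial f(\bar x;u)+\partial\ip{z_1^*}{P_1}(\bar x;u)+\partial\ip{z_2^*}{P_2}(\bar x;u).
\]
\end{corollary}

\begin{proof}
Each of the two assumptions passes to the pair $(P_1,P_2)$. Apply Theorem~\ref{thm:main}, then \eqref{eq:sum} and the product rule for Fr\'echet normals.
\end{proof}

Conditions (i)--(iii) of \cite[Theorem~5.1]{MY} serve there to secure the subregularity assumed here, so the corollary extends that theorem. The next example shows that Theorem~\ref{thm:main} gives information that neither \cite{MY} nor the coderivative condition of \cite{G13} provides.

\begin{example}\label{ex:abs}
Let $Y=L^2(0,1)$, $X=Y\times Y$, $\Lambda=\{0\}$, $\bar x=u=0$, and
\[
  P(x_1,x_2):=x_2-|x_1|,\qquad f(x_1,x_2):=\ip{a}{x_1}+\ip{b}{x_2}\qquad(a,b\in Y).
\]
The constraint is metrically subregular, and $\chi_P(0;0)=0$ by positive homogeneity. Fr\'echet subgradients of $\ip{b}{|\cdot|}$ are bounded pointwise by $|b|$. Hence Theorem~\ref{thm:main} forces $z^*=-b$ and yields the necessary condition $|a|\le|b|$ a.e.

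Let $\rho_n$ be the Rademacher functions and put $\xi_n:=(\rho_n/n,1/n)$. The difference quotient of $P$ at $\xi_n$ in the direction $(1,0)$ with step $1/n$ is $-\rho_n$. So $P$ is not weak$^*$ strictly Lipschitzian at $0$. For $z\in Y$, the function $\ip{z}{P}$ has Fr\'echet derivative $(-z\rho_n,z)$ at $\xi_n$, since the remainder is at most $2\|z1_{\{|h_1|>1/n\}}\|\,\|h_1\|$. For $z_n:=-b+a\rho_n$, these derivatives converge weakly to $(-a,-b)$, while $z_n\rightharpoonup-b$. Thus the normal coderivative satisfies
\[
  0\in\nabla f(0)+D_N^*P(0)(-b)\qquad\text{for \emph{all} }a,b\in Y .
\]
\end{example}

\begin{example}\label{ex:spiral}
Regard $Y=L^2(0,1;\mathbb C)$ as a real Hilbert space, and let $e(\lambda)\in Y$ be the function $\omega\mapsto\exp(i\lambda\omega)$. Then $\|e(\lambda)\|=1$ and $\|e'(\lambda)\|\le1$, and both vectors tend weakly to $0$ as $\lambda\to-\infty$. On the Euclidean plane define
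\[
  P(x):=x_2\,e(\lambda(x)),\qquad\lambda(x):=\log(|x_2|/\|x\|),
\]
with $P(x):=0$ for $x_2=0$. Since $|x_2|\,\|\nabla\lambda(x)\|\le2$, the mapping $P$ is Lipschitz. It is positively homogeneous, and hence directionally differentiable at $0$ in every direction.

Take $\Lambda=\{0\}$, $f(x)=x_2$, $\bar x=0$ and $u=(1,0)$. As $\|P(x)\|=|x_2|$, the origin is a minimizer, $u$ is critical, and $\kappa=\ell_f=1$. For fixed $z^*$, the Lipschitz constant of $\ip{z^*}{P}$ on the cone $\{|x_2|\le\delta x_1\}$ tends to $0$ with $\delta$. Therefore
\[
  \partial L_{z^*}(0;u)=\{(0,1)\}\qquad\text{for every }z^*,
\]
and \eqref{eq:MY} fails. Since $\|\Delta_{t,s}P(h)\|=|h_2|$, we have $\mu_P(0;u)\le\chi_P(0;u)\le1$. Hence both moduli equal $1$, and \eqref{eq:chibound} and \eqref{eq:mubound} hold with equality for $c=\kappa\ell_f$.

The two moduli can differ. On $\R$ let $R(x):=x\cos(\log|x|)\,e(\log|x|)$, with $R(0):=0$. Then $\chi_R(0;0)=1$. However, $R\circ\gamma$ has zeros arbitrarily close to $s=0$ for every arc $\gamma$, so $\mu_R(0;0)=0$.
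\end{example}

The last example shows that Theorem~\ref{thm:main}(i) can fail when $Y$ is not Asplund, even for a convex cone $\Lambda$. It also shows that the closure in \eqref{eq:mubound} cannot be omitted.

\begin{example}\label{ex:CK}
Let $S\subset\R^2$ be the unit circle, $Y=C(S)$ and $\Lambda=\{y\mid y\le0\}$. On $\R^2\times\R$ put
\[
  f(x,r):=r,\qquad P(x,r)(\omega):=-|\ip{\omega}{x}|-r .
\]
Then $d_\Lambda(P(x,r))=\max\{-r,0\}$. So the origin is a minimizer and the constraint is metrically subregular. Both moduli vanish for $u=0$, by homogeneity.

The multipliers are the nonnegative measures $m$ on $S$, and stationarity in $r$ forces $m(S)=1$. The Lagrangian is then $-p$, where $p(x):=\int|\ip{\omega}{x}|\,dm(\omega)$ is a nonzero seminorm. Its Fr\'echet subgradients are the vectors $-\nabla p(x)$ at points of differentiability. If $p$ is a norm, then $\|\nabla p(x)\|\ge\min_Sp>0$. Otherwise $p=|\ip{a}{\cdot}|$ with $a\ne0$, and $\nabla p(x)=\pm a$. Thus $0\notin\partial L_m(0;0)$ for every multiplier $m$.
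\end{example}

\section{Conclusions}\label{sec:concl}

The directional multiplier rule needs much less compactness than the scalarization of coderivatives does. For arbitrary closed constraint sets, the condition $\chi_P(\bar x;u)=0$ replaces both assumptions that \cite[Theorem~3.8]{MY} places on $P$. For convex constraint sets in separable spaces, $\mu_P(\bar x;u)=0$ characterizes the weak$^*$ closed form of the rule, and $\mu_P(\bar x;u)$ is its exact worst-case error when the range is a Hilbert space. For the rule with a single multiplier in separable Asplund spaces, we have shown that $\chi_P(\bar x;u)=0$ is sufficient and that $\mu_P(\bar x;u)=0$ is necessary for it to hold in all admissible problems. We have not identified the exact condition between these two.

\end{document}
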